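\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\title{The optimal error of loss-validated federated learning with malicious participants: a geometric mean law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\maketitle

\begin{abstract}
If a fraction $\delta$ of the workers in federated learning is malicious and the honest gradients have heterogeneity $\sigma^2$, the workers alone cannot bring the excess loss of a $\mu$-strongly convex objective below order $S=\delta\sigma^2/\mu$. Blockchain based schemes add validators, who report only the loss of a model. We determine what such reports are worth. If a majority of the validators is accurate within $\epsilon$ and $\delta\le0.49$, then the best excess loss attainable in polynomially many blocks, in high dimension and with many workers, is
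\[
\min\{S,\ \sqrt{\epsilon S},\ (\kappa\epsilon^2S)^{1/3}\}
\]
up to logarithmic factors, where $\kappa$ is the condition number. For ill-conditioned problems this is the geometric mean of the heterogeneity floor and the validation error. The upper bound comes from a new aggregation method that learns the first two moments of a belief about the optimum. It needs no sample sizes, its number of blocks does not depend on the dimension, and it extends to a malicious majority of workers. The lower bound holds for every protocol, even against static data poisoning. We also find the optimal error for convex objectives, for nonconvex objectives, and for smooth local losses.
\end{abstract}

\section{Introduction}
In federated learning (FL), workers train a shared model and keep their data private \cite{FL}. When their data differ, a malicious worker can pose as an honest worker with unusual data. This creates an error floor. With a malicious fraction $\delta$, gradient heterogeneity $\sigma^2$ and strong convexity $\mu$, no aggregation rule can guarantee excess loss below order $S=\delta\sigma^2/\mu$, and no guarantee is possible once $\delta\ge1/2$ \cite{bucketing,tight}.

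Blockchain based federated learning (BCFL) has a second source of information, a committee of validators who evaluate models on their own data \cite{vbfl}. In the SABFL framework of Wu and Klabjan \cite{sabfl}, validators report losses and a miner averages the workers' models with softmax weights. Their experiments suggest that this resists malicious workers, malicious validators, non-iid data and undisclosed sample sizes at the same time. Their convergence theorem, however, concerns honest iid participants, and it asks the validators in block $r$ for an accuracy of order $2^{-r}$. A real committee has a fixed error $\epsilon$, because its data are not perfectly representative and because its dishonest members can shift the consensus.

We ask how much of the floor $S$ can be removed by validators of a fixed accuracy $\epsilon$. Up to logarithmic factors, the optimal excess loss is
\begin{equation}\label{law}
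\cE(S)=\min\bigl\{S,\ \sqrt{\epsilon S},\ (\kappa\epsilon^2S)^{1/3}\bigr\}.
\end{equation}
Validation is therefore useless when $\epsilon\ge S$. It yields the geometric mean $\sqrt{\epsilon S}$ when $S/\kappa^2\le\epsilon\le S$, and an error proportional to $\epsilon^{2/3}$ for smaller $\epsilon$.

The intuition for the middle term is as follows. If the validators check the right $k$ directions in parameter space, an attacker who uses the remaining directions can cause damage only $S/k$. Checking $k$ directions with inexact losses costs $k\epsilon$, and the two costs balance at $\sqrt{\epsilon S}$. There are two obstacles to a proof. The right directions depend on the unknown optimum, while the attacker may change direction in every block. Moreover, perturbing the model to test a direction raises the loss by an amount that depends on the curvature. We address the first obstacle by online learning of a moment matrix, and the second by a reweighting under which the cost of the perturbation cancels exactly.

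We make three contributions. First, we introduce moment aggregation and prove that it attains \eqref{law}. One guarantee covers malicious workers, a malicious minority of validators, non-iid data and undisclosed sample sizes. Second, we prove that improving on \eqref{law} by a large factor $t$ takes $e^{\Omega(t)}$ blocks, whatever the protocol. Third, we obtain matching bounds without strong convexity and without convexity, and we show that for smooth local losses the dependence on $\sigma$ disappears up to logarithms.

Section \ref{related} reviews earlier work. Section \ref{framework} describes the setting and the method and states the results, and Section \ref{conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Related Works}\label{related}
Our work connects robust FL with optimization from inexact function values. Without validators the problem is well understood. Karimireddy et al.\ \cite{bucketing} and Allouah et al.\ \cite{tight} prove the floor $S$ and attain it. Recent analyses accelerate convergence to the floor and extend it to more general noise \cite{gaucher,ruan}. These results correspond to the first term of \eqref{law}.

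Many defenses use validation data. Zeno \cite{zeno}, SABFL \cite{sabfl} and Bant \cite{bant} score updates by their loss, and FLTrust \cite{fltrust} compares them with a trusted gradient. Bant tolerates a malicious majority and heterogeneous data. However, it assumes a smooth trial loss held by an honest server, and its bound keeps the heterogeneity constant as an additive term. Liu et al.\ \cite{semi}, building on \cite{csv,sift}, use a trusted gradient in the leading principal directions of the submitted vectors and use the workers elsewhere. Their rates are optimal for iid data. We borrow this idea of splitting the space. Our validators provide no gradients, and our main algorithm splits along the uncertainty about the optimum instead of the spread of the submissions.

With values alone, a convex function known within $\epsilon$ can be minimized in polynomial time to accuracy $O(d\epsilon)$ in dimension $d$ \cite{belloni}. Singer and Vondr\'ak \cite{singer} and Risteski and Li \cite{risteski} show that a polynomial loss in $d$ is unavoidable, and Jin et al.\ \cite{jin} treat the nonconvex case. Our bounds show that untrusted workers replace $d$ by an effective dimension that depends only on $S$ and the target error. Our lower bound follows \cite{singer,risteski} in hiding a random direction by concentration. It must also hide that direction from the exact gradients of all workers.

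Several other tools are borrowed. We use online gradient ascent \cite{zinkevich}, Gaussian smoothing \cite{nesterov} and the selection rule of Krum \cite{krum}. Surrogate losses built from a single evaluation appear in bandit convex optimization \cite{kernel,lattimore}. Our reweighting is a linear tilt as in stochastic localization \cite{eldan}, and multiplying a linear inequality by a nonnegative affine function is a known way to strengthen semidefinite relaxations \cite{sturm}. To our knowledge, the combination below and the rates that involve $\epsilon$ are new.

\section{Validated Learning Framework}\label{framework}
\subsection{Architecture}
We keep the three roles of SABFL and change the aggregation rule. The goal is to minimize a population loss $F:\R^d\to\R$ with minimum $F^*=F(w^*)$. In each block the miner publishes a model $w$, computed from the chain and from fresh public randomness. Each of $K$ workers returns a vector $g_i$, and each validator returns a number. The miner's computation can be repeated by anyone, so the miner need not be trusted.

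Malicious participants may collude and send anything. They know $F$, the honest messages, and all randomness up to and including the current block.

The miner condenses the validators' reports into their median $\hat F(w)$. It condenses the workers' vectors into a vector $\bar g$ and a matrix $\Sigma\succeq0$ such that the unknown honest average $g$ satisfies
\begin{equation}\label{ellipsoid}
\ip{g-\bar g}{v}^2\le v^\top\Sigma v\quad\text{for all }v\in\R^d,\qquad \tr\Sigma\le\rho^2 .
\end{equation}
Lemma \ref{ell_lemma} constructs this pair, with $\rho$ given in \eqref{rho} below. A usual robust aggregator promises only $\|g-\bar g\|\le\rho$. Property \eqref{ellipsoid} says in addition that the error can be large in only a few directions.

\subsection{Moment Aggregation}
We describe one stage of the method, in coordinates where $\|w^*\|\le1$. The miner maintains a matrix in
\[
\mathcal X=\left\{X=\begin{pmatrix}1&m^\top\\ m&C+mm^\top\end{pmatrix}:\ X\succeq0,\ \tr X\le2\right\}.
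\]
This set is convex, and its members satisfy $C\succeq0$ and $\|m\|^2+\tr C\le1$. We think of $m$ and $C$ as the mean and covariance of a belief about $w^*$.

Fix a threshold $\lambda$ and a scale $s$. Let $P$ project onto the eigenvectors of $C$ with eigenvalue at least $\lambda$, let $k\le1/\lambda$ be its rank, and let $Q=I-P$. The miner draws $\xi\sim N(0,P)$ and publishes $w=m+s\xi$. In the \emph{tilted} mode we set $W=sC^{\dagger}P$, where $C^\dagger$ is the pseudoinverse, and in the \emph{plain} mode we set $W=0$. For a candidate optimum $y$, write $z=y-m$ and define
\begin{align}
\omega(z)&=1+\ip{\xi}{Wz},\nonumber\\
h(z)&=\omega(z)\bigl(\|\xi\|^2-k-\ip{\xi}{z}/s\bigr)-\ip{Wz}{\xi-z/s},\nonumber\\
u(y)&=\bigl(\hat F(w)-\hat F(0)\bigr)h(z)-\omega(z)\ip{\bar g}{Qz}+\frac{z^\top Q\Sigma Qz}{2\rho\sqrt\lambda}.\label{score}
\end{align}
The score $u$ is a quadratic polynomial, so $u(y)=(1,y)^\top U(1,y)$ for a symmetric matrix $U$. Algorithm \ref{alg} moves the belief toward candidates with a high score.

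\begin{algorithm}
\caption{Moment aggregation (one stage)}\label{alg}
\begin{algorithmic}
\State Select $\lambda,s,\eta,R$ and a mode; set $m=0$, $C=0$; obtain $\hat F(0)$
\For{Block $r=1,\dots,R$}
\State The miner computes $P,W$ from $X$, draws $\xi\sim N(0,P)$ and publishes $w^r=m+s\xi$
\State Each worker returns a gradient at $w^r$, and each validator returns a loss at $w^r$
\State The miner computes $\hat F(w^r)$, the pair $(\bar g,\Sigma)$, and the matrix $U$ of the score \eqref{score}
\State The miner replaces $X$ by the point of $\mathcal X$ closest to $X+\eta U$ in Frobenius norm
\EndFor
\State Output $\frac1R\sum_{r=1}^R w^r$
\end{algorithmic}
\end{algorithm}

The score is an upper estimate of $\omega(z)\ip{\nabla F(w)}{w-y}$. Its first term uses the validators on the range of $P$, its second term uses the workers on the range of $Q$, and its third term covers the attack. At $y=w^*$ the inner product is at least $F(w)-F^*$ by convexity, and $\omega$ is close to one with high probability. For $y$ drawn from the current belief, the tilt gives
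\begin{equation}\label{cancel}
\E_y\bigl[\omega(z)(w-y)\bigr]=s\xi-CW\xi=0 ,
\end{equation}
so the average vanishes however large $\nabla F(w)$ is. As long as the model is bad, the true optimum therefore scores higher than the belief does. A regret bound shows that this cannot last.

\subsection{Analysis}\label{analysis}
The first assumption replaces the arbitrarily accurate validators of \cite{sabfl}. It implies $|\hat F(w)-F(w)|\le\epsilon$.
\begin{assumption}\label{validators}
In every block, more than half of the validators report a number within $\epsilon$ of $F(w)$.
\end{assumption}

\begin{assumption}\label{convex}
The function $F$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, and $F(0)-F^*\le\Delta_0$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{workers}
In every block there are weights $p_i$, unknown to the miner, with
\[
0\le p_i\le\frac1{(1-\delta)K},\qquad \sum_ip_i=1,\qquad \sum_ip_i\|g_i-\nabla F(w)\|^2\le\sigma^2 .
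\]
Given the past and the public randomness of the block, $g=\sum_ip_ig_i$ has mean $\nabla F(w)$.
\end{assumption}

The standard model \cite{bucketing,tight} is a special case. There, at most $\delta K$ workers are malicious, $F$ is the average of the honest local losses $F_i$, and honest workers return $\nabla F_i(w)$. Assumption \ref{workers} also allows bounded gradient noise and a new set of workers in each block.

It covers undisclosed sample sizes $n_i$ as well. Count a malicious worker as having size zero and take $p_i$ proportional to $n_i$. The bound on the weights then holds with $\delta=1-(\text{mean size})/(\text{largest size})$. Unequal sizes and attackers thus enter through the same parameter, in line with the observation in \cite{sabfl} that they do comparable harm.

The positive parameters $\epsilon,L,\mu,\sigma,\Delta_0$ and $\delta<1$ are known to the miner. We set
\begin{equation}\label{rho}
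\rho^2=\delta\cdot\min\left\{\frac{28\sigma^2}{(1-2\delta)_+},\ \frac{96(\sigma^2+L\epsilon)}{1-\delta}\right\},\qquad S=\frac{\rho^2}{\mu},
\end{equation}
where the first entry is infinite for $\delta\ge1/2$. Unspecified constants are absolute.

\begin{theorem}\label{upper}
Under Assumptions \ref{validators}--\ref{workers}, there is a protocol based on Algorithm \ref{alg} whose output $\hat w$ satisfies, with probability at least $0.9$,
\[
F(\hat w)-F^*=O\Bigl(\min\bigl\{S,\ \sqrt{\epsilon S}\,\log^{1/4}(e\kappa),\ (\kappa\epsilon^2S)^{1/3}\bigr\}\Bigr).
\]
The number of blocks is polynomial in $\kappa$, $S/\epsilon$, $1/\delta$, $K$ and $\log(2+\Delta_0/S)$, and does not depend on $d$.
\end{theorem}

The lower bound applies to a wider class of methods. An \emph{$N$-point protocol} adaptively chooses $N$ models, the last of which is its output. At each of them it sees the validators' reports and every worker's loss and gradient. It may be randomized and may use unlimited computation. This includes local training, with each visited model counted once.

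\begin{theorem}\label{lower}
Let $\kappa\ge128$ and $S_0=\delta\sigma^2/\mu$. For every $N$ there is a dimension $k=O\bigl(S_0\log(2N)/\cE(S_0)\bigr)$ for which the following holds whenever $\min\{\delta,\frac12\}K\ge k$. For every $N$-point protocol there is an instance of the standard model on $\R^k$, satisfying Assumptions \ref{validators}--\ref{workers} with $\Delta_0=\cE(S_0)$, on which
\[
F(\hat w)-F^*=\Omega\left(\frac{\cE(S_0)}{\log(2N)}\right)
\]
with probability at least $0.9$. In this instance every worker, malicious or not, answers exactly according to a fixed local loss, and all validators report one fixed function that is within $\epsilon$ of $F$ everywhere.
\end{theorem}

The two theorems match whenever $S=\Theta(S_0)$.

\begin{corollary}\label{cor}
Let $\kappa\ge128$, and suppose that either $\delta\le0.49$, or $\delta\le0.99$ and $\sigma^2\ge L\epsilon$. With enough workers and in high enough dimension, the optimal excess loss of protocols with polynomially many blocks is $\cE(S_0)$ up to logarithmic factors.
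\end{corollary}

Equivalently, to reach an excess loss $\Gamma$ well below the floor, a validation error of order $\max\{\Gamma^2/S_0,\sqrt{\Gamma^3/(\kappa S_0)}\}$ is necessary and sufficient, up to logarithms.

\subsection{Generalization}
Assumption \ref{convex} can be weakened in two ways. We may assume only that $F$ is convex and $L$-smooth with $\|w^*\|\le D$. We may also assume only that $F$ is $L$-smooth with $F(0)-\inf F\le\Delta_0$, and look for a small gradient.

As in \cite{sabfl}, smoothness has so far been required only of $F$. If the local losses are smooth too, the answer gains one more term.

\begin{assumption}\label{local}
The weights $p_i$ are fixed, and workers with $p_i>0$ return exact gradients of fixed losses $F_i$ with $F=\sum_ip_iF_i$. For a known $\Lambda>0$ and all $w,w'$,
\[
\sum_ip_i\bigl\|\nabla(F_i-F)(w)-\nabla(F_i-F)(w')\bigr\|^2\le\Lambda^2\|w-w'\|^2 .
\]
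\end{assumption}
The inequality holds, for example, when every honest $F_i$ is $\Lambda$-smooth.

\begin{table}[h!]
\centering
\caption{Optimal errors, up to logarithmic factors}\label{rates}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Objective & Error & Rate $\cE$ & Extra term\\ \hline
Strongly convex & $F-F^*$ & $\min\{S,\sqrt{\epsilon S},(\kappa\epsilon^2S)^{1/3}\}$ & $\sqrt\delta\Lambda\epsilon/\mu$\\ \hline
Convex & $F-F^*$ & $\min\{LD^2,\rho D,(\rho^2D^2\epsilon)^{1/3},(L\rho^2D^4\epsilon^2)^{1/5}\}$ & $D(\sqrt\delta\Lambda\epsilon)^{1/2}$\\ \hline
Nonconvex & $\|\nabla F\|^2$ & $\min\{\rho^2,(L\rho\epsilon)^{2/3}\}$ & $\sqrt\delta\Lambda\epsilon$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{general}
Under Assumptions \ref{validators} and \ref{workers}, the following hold for each row of Table \ref{rates}.
\begin{enumerate}
\item[(a)] Some protocol has error at most $\cE$ times logarithmic factors with probability at least $0.9$. Its number of blocks is polynomial in the parameters and their inverses, and does not depend on $d$.
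\item[(b)] With enough workers, every $N$-point protocol has error $\Omega(\cE/\log(2N))$ with probability at least $0.9$ on some instance, where $\rho^2$ is replaced by $\delta\sigma^2$ in $\cE$. Here we assume $\kappa\ge128$ and $\Delta_0\ge\cE$ in the first row, and $L\Delta_0\ge\cE$ in the third.
\item[(c)] If $\delta\le0.49$ and Assumption \ref{local} is imposed, then (a) and (b) hold with $\cE$ replaced by the minimum of $\cE$ and the extra term.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{conclusion}
Validators who report only a loss provably lower the heterogeneity floor of robust FL, and \eqref{law} gives the amount. The gain does not deteriorate with the model dimension, and it persists when the workers' sample sizes are hidden and a minority of the validators lies.

Our results concern the attainable error. The polynomial number of blocks is large, and we have neither optimized it nor run experiments. The lower bound uses many workers and validation errors that are arbitrary within $\epsilon$, so a small federation or a more regular committee may do better. For a malicious majority of workers, we have not determined the optimal error when $\sigma^2\ll L\epsilon$ or its dependence on $1-\delta$.

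\newpage
\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{upper}}
We first construct the pair in \eqref{ellipsoid}. Let $\mathcal P$ be the set of probability vectors with entries at most $1/((1-\delta)K)$, and let $\chi=\delta/(1-\delta)$.

\begin{lemma}\label{ell_lemma}
(a) Let $\delta<1/2$, let $p\in\mathcal P$ be unknown, and let $g=\sum_ip_ig_i$. From any vectors $g_i$ and a number $\tau$ with $\sum_ip_i\|g_i-g\|^2\le\tau^2$, one can compute $\bar g$ and $\Sigma\succeq0$ such that $\ip{g-\bar g}{v}^2\le v^\top\Sigma v$ for all $v$ and $\tr\Sigma\le28\delta\tau^2/(1-2\delta)$. The range of $\Sigma$ lies in the span of the $g_i$.

(b) If $F$ is $L$-smooth and Assumptions \ref{validators} and \ref{workers} hold, then a pair satisfying \eqref{ellipsoid} and \eqref{rho} can be computed with at most $K^2$ additional blocks.
\end{lemma}
\emph{Proof.} Suppose first that we know a point $c$ and a number $T$ with $\sum_ip_i\|g_i-c\|^2\le T^2$. Write $g_i-c=t_ie_i$, where $t_i=\|g_i-c\|$ and $e_i$ is a unit vector, or zero if $t_i=0$. Let $q\in\mathcal P$ minimize $\sum_iq_it_i^2$, so that this sum is at most $T^2$. Put $\bar g=\sum_iq_ig_i$ and $b_i=\frac1{(1-\delta)K}-q_i$. Then $\sum_ib_i=\chi$ and $(p_i-q_i)_+\le\min\{p_i,b_i\}$. In particular, $\sum_i(q_i-p_i)_+=\sum_i(p_i-q_i)_+\le\chi$. Cauchy--Schwarz gives
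\begin{align*}
\sum_i(p_i-q_i)_+t_i|\ip{e_i}{v}|&\le T\Bigl(\sum_ib_i\ip{e_i}{v}^2\Bigr)^{1/2},\\
\sum_i(q_i-p_i)_+t_i|\ip{e_i}{v}|&\le\Bigl(\chi\sum_iq_it_i^2\ip{e_i}{v}^2\Bigr)^{1/2}.
\end{align*}
Since $g-\bar g=\sum_i(p_i-q_i)t_ie_i$, the matrix $\Sigma=2\sum_i(T^2b_i+\chi q_it_i^2)e_ie_i^\top$ has the required property, and $\tr\Sigma\le4\chi T^2$. It remains to find $c$.

For (a), choose $j$ and $q'\in\mathcal P$ to minimize $\sum_iq_i'\|g_i-g_j\|^2$, and let $c=g_j$. The minimum is at most $\sum_{i,j}p_ip_j\|g_i-g_j\|^2\le2\tau^2$. As above, the weights $\min\{p_i,q_i'\}$ have total mass at least $1-\chi$. Summing $\|c-g\|^2\le2\|c-g_i\|^2+2\|g_i-g\|^2$ against them gives $(1-\chi)\|c-g\|^2\le6\tau^2$. We may therefore take $T^2=7\tau^2/(1-\chi)$, and $\chi/(1-\chi)=\delta/(1-2\delta)$.

For (b), part (a) with $\tau=\sigma$ gives the first entry of \eqref{rho}. For the second, let $v_{ij}=(g_i-g_j)/\|g_i-g_j\|$ whenever $g_i\ne g_j$. A central difference of $\hat F$ with step $\sqrt{2\epsilon/L}$ gives a number $a_{ij}=-a_{ji}$ within $\sqrt{2L\epsilon}$ of $\ip{\nabla F(w)}{v_{ij}}$. Let $c$ be the $g_i$ that minimizes $\max_j|\ip{g_i}{v_{ij}}-a_{ij}|$. Some $g_{i^*}$ is within $\sigma$ of $\nabla F(w)$, and its value of this maximum is at most $\sigma+\sqrt{2L\epsilon}$. Hence $\|c-g_{i^*}\|\le2\sigma+2\sqrt{2L\epsilon}$. We may take $T=4\sigma+2\sqrt{2L\epsilon}$, for which $T^2\le24(\sigma^2+L\epsilon)$. \hfill$\blacksquare$

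\medskip
We can repeat a block $n$ times at the same model and average $g$, $\bar g$ and $\Sigma$. By Jensen's inequality the averages still satisfy \eqref{ellipsoid}, and the averaged $g$ has mean squared error at most $\sigma^2/n$. With $n\ge\sigma^2/\rho^2$, the following standard lemma thus applies with $B=2\rho$.

\begin{lemma}\label{descent}
Let $F$ be $L$-smooth. Suppose that at any $w$ we can obtain $\hat g$ with $\E\|\hat g-\nabla F(w)\|^2\le B^2$, conditionally on the past. Then polynomially many such estimates give $\E\|\nabla F(\hat w)\|^2\le2B^2$ in the nonconvex case, $\E F(\hat w)-F^*\le B^2/\mu$ in the strongly convex case, and $\E F(\hat w)-F^*\le3BD$ in the convex case.
\end{lemma}
\emph{Proof.} Smoothness gives
\[
F(w-\hat g/L)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|\hat g-\nabla F(w)\|^2}{2L}.
\]
For the first claim, sum over $\lceil2L\Delta_0/B^2\rceil$ steps and return a random iterate. For the second, use $\|\nabla F\|^2\ge2\mu(F-F^*)$, which bounds the expected gap after $t$ steps by $(1-1/\kappa)^t\Delta_0+B^2/(2\mu)$. For the third, run $t$ steps of projected online gradient descent on the ball of radius $D$. The average of $\E\ip{\hat g}{w-w^*}$ is $O(D(LD+B)/\sqrt t)$. Replacing $\hat g$ by $\nabla F(w)$ adds at most $2BD$, and we return the average iterate. \hfill$\blacksquare$

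\medskip
The next lemma is the core of the analysis. Write $a(y)=\ip{\nabla F(w)}{w-y}$, $z^*=w^*-m$, and $X^*=(1,w^*)(1,w^*)^\top\in\mathcal X$.

\begin{lemma}\label{block}
Let $F$ be $L$-smooth with $\|w^*\|\le1$. Suppose that $s^2\le\lambda\le1$ and $\|W\|\le1/2$. In each block of Algorithm \ref{alg}, conditionally on the past,
\[
\E\ip{U}{X^*-X}\ge\E[\omega(z^*)a(w^*)]-\E\ip{\nabla F(w)}{s\xi-CW\xi}-\frac{14\epsilon}{s}-3\rho\sqrt\lambda .
\]
Moreover, $\E\|U\|_F^2=O(M^2)$ with $M=(L+\rho+\sigma+\epsilon)/s^3$.
\end{lemma}
\emph{Proof.} Fix $y$ and put $\beta=\rho\sqrt\lambda$. On the range of $P$, the vector field $A(\xi)=\omega(z)(s\xi-Pz)$ has divergence $sk\omega(z)+\ip{Wz}{s\xi-z}$. Hence $\ip{\xi}{A}-\operatorname{div}A=sh(z)$. The number $\hat F(0)$ is fixed by the past, so Gaussian integration by parts gives
\[
\E\bigl[(F(w)-\hat F(0))h(z)\bigr]=\E\bigl[\omega(z)\ip{\nabla F(w)}{s\xi-Pz}\bigr].
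\]
We have $w-y=(s\xi-Pz)-Qz$, and $g$ is unbiased given $\xi$. Therefore
\[
\E u(y)-\E[\omega(z)a(y)]=\E\bigl[(\hat F(w)-F(w))h(z)\bigr]+\E\bigl[\omega(z)\ip{g-\bar g}{Qz}\bigr]+\frac{\E\,z^\top Q\Sigma Qz}{2\beta}.
\]
By \eqref{ellipsoid}, $|\omega\ip{g-\bar g}{Qz}|\le\beta\omega^2/2+z^\top Q\Sigma Qz/(2\beta)$ holds for every outcome. Whatever the adversary does, it follows that
\begin{equation}\label{two_sided}
-\epsilon\E|h|-\frac\beta2\E\omega^2\ \le\ \E u(y)-\E[\omega a(y)]\ \le\ \epsilon\E|h|+\frac\beta2\E\omega^2+\frac{\E\,z^\top Q\Sigma Qz}{\beta}.
\end{equation}
Here $\E\omega^2\le1+\|z\|^2/4$. Since $k\le1/s^2$, the factor $\|\xi\|^2-k-\ip{\xi}{z}/s$ has second moment $2k+\|Pz\|^2/s^2\le(2+\|z\|^2)/s^2$. Cauchy--Schwarz and $s\le1$ give
\[
\E|h|\le\frac{2+\|z\|^2}{\sqrt2\,s}+\frac{\|z\|}2+\frac{\|z\|^2}{2s}\le\frac{2(1+\|z\|^2)}{s}.
\]

We use \eqref{two_sided} twice. At $y=w^*$ we have $\|z^*\|\le2$, so the left inequality yields
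\[
\E\ip{U}{X^*}\ge\E[\omega(z^*)a(w^*)]-10\epsilon/s-\beta .
\]
Next we average the right inequality over an independent $y\sim N(m,C)$. As $u$ is quadratic, $\E_yu(y)=\ip{U}{X}$. Also $\E_y\|z\|^2\le1$ and $\E_y\,z^\top Q\Sigma Qz=\tr(\Sigma QCQ)\le\lambda\rho^2=\beta^2$. The first equality in \eqref{cancel} holds in both modes, so
\[
\E\ip{U}{X}\le\E\ip{\nabla F(w)}{s\xi-CW\xi}+4\epsilon/s+2\beta .
\]
Subtracting proves the first claim.

For the second claim, recall that $\|m\|\le1$. As a function of $y$, an affine expression $c+\ip{v}{z}$ has a coefficient vector of norm at most $|c|+2\|v\|$. The matrix of a product of two affine functions has Frobenius norm at most the product of these norms, and the matrix of $z^\top Yz$ has Frobenius norm at most $2\|Y\|_F$. For every fixed $t$, the $L^t$ norm of $\|\xi\|$ is $O(1/s)$ and that of $\|w-w^*\|$ is $O(1)$. Since $\|W\|_F\le\sqrt k$, the matrix of $h$ has norm $O(s^{-3})$ in $L^4$. Furthermore,
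\[
|\hat F(w)-\hat F(0)|\le2\epsilon+\tfrac L2(1+\|w-w^*\|^2),\qquad\|\bar g\|\le\rho+\sigma+L\|w-w^*\|,\qquad\|\Sigma\|_F/\beta\le\rho/s .
\]
Applying Cauchy--Schwarz to each term of \eqref{score} completes the proof. \hfill$\blacksquare$

\begin{proposition}\label{stage}
Let $F$ be convex and $L$-smooth, with a minimizer within distance $D$ of a known point. Put $\ell=\sqrt{\log(e+LD^2/\epsilon)}$. Under Assumptions \ref{validators} and \ref{workers}, polynomially many blocks suffice for
\[
\E F(\hat w)-F^*=O\Bigl(\min\bigl\{LD^2,\ \rho D,\ (\ell\rho^2D^2\epsilon)^{1/3},\ (L\rho^2D^4\epsilon^2)^{1/5}\bigr\}\Bigr).
\]
\end{proposition}
\emph{Proof.} Translating and scaling to the unit ball replaces $L,\rho,\sigma$ by $LD^2,\rho D,\sigma D$, so we assume $D=1$. Let $\Gamma$ be the smallest of the four terms. If it is the first, return the origin. If it is the second, use Lemma \ref{descent}.

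In the other two cases we run Algorithm \ref{alg} with $\eta=1/(M\sqrt R)$ and $R=\lceil M^2/\Gamma^2\rceil$. Projection does not increase the distance to $X^*$, and the squared diameter of $\mathcal X$ is at most $8$. Telescoping $\|X^r-X^*\|_F^2$ gives
\begin{equation}\label{regret}
\frac1R\sum_{r=1}^R\E\ip{U^r}{X^*-X^r}\le\frac4{\eta R}+\frac{\eta}{2R}\sum_{r=1}^R\E\|U^r\|_F^2=O(\Gamma).
\end{equation}
By convexity of $F$, it now suffices to show in each block that $\E F(w)-F^*\le c\,\E\ip{U}{X^*-X}+O(\Gamma)$ for a fixed $c\in\{1,2\}$. Convexity and smoothness give
\[
0\le F(w)-F^*\le a(w^*)\le L\|w-w^*\|^2 .
\]

Suppose that $\Gamma=(L\rho^2\epsilon^2)^{1/5}$. Use the plain mode with $\lambda=\Gamma^2/\rho^2\le1$ and $s=\epsilon/\Gamma$. Then $s^2/\lambda=\Gamma/L\le1$, so Lemma \ref{block} applies, with $\omega=1$. Since $\xi$ is centered,
\[
\E\ip{\nabla F(w)}{s\xi}=\E\ip{\nabla F(w)-\nabla F(m)}{s\xi}\le Ls^2/\lambda=\Gamma .
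\]
Hence $\E F(w)-F^*\le\E\ip{U}{X^*-X}+18\Gamma$.

Suppose that $\Gamma=(\ell\rho^2\epsilon)^{1/3}$. Use the tilted mode with $\lambda=\Gamma^2/\rho^2\le1$ and $s=\lambda/(8\ell)$. Then $\epsilon/s=8\Gamma$, $\epsilon\le\Gamma$ and $\|W\|\le1/(8\ell)$. Lemma \ref{block} applies, and its second term vanishes because $CW=sP$. The variable $\omega(z^*)-1$ is a centered Gaussian with standard deviation at most $v=1/(4\ell)$. Therefore
\[
\E\bigl(\tfrac12-\omega(z^*)\bigr)_+^2\le\int_0^\infty2t\,e^{-(1/4+t^2)/(2v^2)}\,dt=2v^2e^{-1/(8v^2)}\le\tfrac18e^{-2\ell^2}.
\]
As $s^2k\le1$, we have $(\E\|w-w^*\|^4)^{1/2}\le(2+3^{1/4})^2\le12$. Using $\omega\ge\frac12-(\frac12-\omega)_+$ and Cauchy--Schwarz,
\[
\E[\omega(z^*)a(w^*)]\ge\tfrac12\E a(w^*)-5Le^{-\ell^2}\ge\tfrac12\bigl(\E F(w)-F^*\bigr)-5\epsilon .
\]
Hence $\E F(w)-F^*\le2\,\E\ip{U}{X^*-X}+240\Gamma$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{upper}.} Lemma \ref{descent} with $B=2\rho$ and Markov's inequality give a model with gap at most $80S$, with probability at least $0.95$. If $S\le\epsilon$, then $S$ is the smallest of the three terms and we are done. Otherwise let
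\[
E=\min\bigl\{\sqrt{\epsilon S}\log^{1/4}(e\kappa),\ (\kappa\epsilon^2S)^{1/3}\bigr\}\ge\epsilon .
\]
Suppose that we hold a model with gap at most $G\le80S$. It lies within $D=\sqrt{2G/\mu}$ of $w^*$. Proposition \ref{stage} then produces a model with expected gap
\[
O\bigl(\min\{(\ell\epsilon SG)^{1/3},(\kappa\epsilon^2SG^2)^{1/5}\}\bigr),\qquad\ell^2=\log(e+2\kappa G/\epsilon).
\]
If $E$ equals its second entry, this is $O((E^3G^2)^{1/5})$. If $E$ equals its first entry, then $S/\epsilon\le\kappa^2$, so $\ell^2=O(\log(e\kappa))$ and the bound is $O((E^2G)^{1/3})$.

Hence there is an absolute constant $c\ge8$ such that the expected gap is at most $G/8$ whenever $G\ge cE$. Each run then has gap at most $G/4$ with conditional probability at least $1/2$. We make $n$ runs and keep the output with the smallest validated loss. Except with probability $2^{-n}$, its gap is at most $G/4+2\epsilon\le G/2$.

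After at most $J=\lceil\log_2(80S/\epsilon)\rceil$ halvings we have $G<cE$. Taking $n=\lceil\log_2(20J)\rceil$ makes the total failure probability at most $0.1$. In every stage $\epsilon\le G\le80S$ and $\sigma^2\le\rho^2/\delta$, so $R$ is polynomial in $\kappa$, $S/\epsilon$ and $1/\delta$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{lower}}
We build a family of instances that also serves for Theorem \ref{general}. The letters $k,s,\ell,a$ are defined anew. Given a slope $\gamma>0$, set
\[
\ell^2=2\log(60N),\qquad k=\Bigl\lfloor\frac{\delta\sigma^2}{8\gamma^2}\Bigr\rfloor,\qquad b=\frac{\gamma}{\sqrt k},\qquad s=\frac{\epsilon}{\ell\gamma}.
\]
Our choices of $\gamma$ will ensure $k\ge1$, and hence $k\ge\delta\sigma^2/(16\gamma^2)$. For $w\in\R^k$, $\theta\in\{\pm1\}^k$ and a curvature $a>0$, let
\[
\phi_j(w)=s\sin(w_j/s),\qquad H_\theta(w)=\frac a2\|w\|^2-b\ip{\theta}{\phi(w)} .
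\]
Since $b|\ip{\theta}{\phi(w)}|\le\gamma\|w\|$, we have $H_\theta\ge-\gamma^2/(2a)$. Call $w$ \emph{typical} for $\theta$ if $|\ip{\theta}{v}|\le\ell\|v\|$ for each of the three vectors $v=w$, $v=\phi(w)$ and $v=(w_j\cos(w_j/s))_j$.

\begin{lemma}\label{hide}
Let $F_\theta$ be smooth functions on $\R^k$. Suppose that there is a function $\Phi$, independent of $\theta$, such that $F_\theta=\Phi-b\ip{\theta}{\phi}$ in a neighborhood of every point typical for $\theta$. If $\min\{\delta,\frac12\}K\ge k$, then $F_\theta$ is the objective of an instance of the standard model with fixed local losses and a fixed validation function. The instance satisfies Assumptions \ref{validators} and \ref{workers}, and Assumption \ref{local} with $\Lambda=\sqrt{8/\delta}\,\ell\gamma^2/\epsilon$. For every $N$-point protocol there is a $\theta$ for which its output is typical with probability at least $0.9$.
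\end{lemma}
\emph{Proof.} Let $f=\lfloor\min\{\delta,\frac12\}K\rfloor$, $n=\lfloor f/k\rfloor$ and $\chi_0=nk/(K-nk)$. Then $nk\ge f/2\ge\delta K/8$, so $\chi_0\ge\delta/8$. Put $\Phi_\theta=F_\theta+b\ip{\theta}{\phi}$. For each $j\le k$ and each sign $t$, give $n$ workers the local loss
\[
\Phi_\theta-t\,\frac{bk}{\chi_0}\,\phi_j ,
\]
and give the remaining $K-2nk$ workers the loss $\Phi_\theta$. The $nk\le\delta K$ workers with $t=-\theta_j$ are the malicious ones.

Each honest group has total weight $\chi_0/k$, so the honest average is $F_\theta$. A variance is at most the second moment about any point, and we take that point to be $\nabla\Phi_\theta$. The heterogeneity is then at most $b^2k^2/\chi_0\le8\gamma^2k/\delta\le\sigma^2$. Since $\cos(\cdot/s)$ is $1/s$-Lipschitz, the same argument bounds the left side in Assumption \ref{local} by $\gamma^2\|w-w'\|^2/(\chi_0s^2)$. This gives the stated $\Lambda$.

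All validators report the point of $[F_\theta(w)-\epsilon,F_\theta(w)+\epsilon]$ closest to $\Phi(w)$. At a typical point, $b|\ip{\theta}{\phi(w)}|\le b\ell s\sqrt k=\epsilon$, so they report $\Phi(w)$. Also $\Phi_\theta=\Phi$ near that point. Thus all answers at a typical point equal \emph{null answers} that do not depend on $\theta$.

Fix the coins of the protocol and run it on the null answers. This determines $N$ points that do not depend on $\theta$. For uniform $\theta$, Hoeffding's inequality shows that all of them are typical with probability at least $1-6Ne^{-\ell^2/2}=0.9$. On this event the real run equals the null run, by induction over the points. Averaging over the coins and choosing the best $\theta$ finishes the proof. \hfill$\blacksquare$

\medskip
We now attach a deep minimum to $H_\theta$ without changing it at typical points.

\begin{lemma}\label{well}
Let $\gamma=2\Gamma/D$, and suppose that
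\begin{equation}\label{conditions}
k\ge64\ell^2,\qquad LD^2\ge64\Gamma,\qquad\epsilon k\ge16\ell^2\Gamma,\qquad\epsilon^2kLD^2\ge256\ell^2\Gamma^3 .
\end{equation}
Then there are $a>0$ and convex $L$-smooth functions $G_\theta$ with the following properties. We have $H_\theta\ge-\Gamma/8$ everywhere, and $G_\theta=H_\theta$ near every typical point. The function $G_\theta$ attains its minimum $-\Gamma$ at $w^*=D\theta/\sqrt k$.
\end{lemma}
\emph{Proof.} Let $\nu=\min\{LD^2/(4\Gamma),k/(4\ell^2)\}\ge16$ and $a=\nu\Gamma/D^2\le L/4$. Then $H_\theta\ge-2\Gamma/\nu\ge-\Gamma/8$. The last two conditions in \eqref{conditions} say that $s\ge4D/\sqrt{k\nu}$. Consequently
\[
\frac bs\le\frac a{2\sqrt\nu}\le\frac a8,\qquad\frac{\Gamma}{ks^2}\le\frac a{16}.
\]
The Hessian of $H_\theta$ therefore has eigenvalues in $[7a/8,9a/8]$.

Let $T_\theta(w)=-\Gamma+\frac L2\|w-w^*\|^2$, whose convex conjugate is $T_\theta^\star(v)=\Gamma+\ip{v}{w^*}+\|v\|^2/(2L)$. Define
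\[
G_\theta=\bigl(\max\{H_\theta^\star,T_\theta^\star\}\bigr)^\star .
\]
Both conjugates are $1/L$-strongly convex, and so is their maximum. Hence $G_\theta$ is convex and $L$-smooth. We have $G_\theta\le\min\{H_\theta,T_\theta\}$ and $\inf G_\theta=-\max\{H_\theta^\star(0),T_\theta^\star(0)\}=-\Gamma$, so $w^*$ is a minimizer.

Let $w$ be typical and $v=\nabla H_\theta(w)$, so that $v_j=aw_j-b\theta_j\cos(w_j/s)$. From $|t\cos(t/s)-s\sin(t/s)|\le t^2/(2s)$ we get
\[
H_\theta^\star(v)=\ip{v}{w}-H_\theta(w)\ge\Bigl(\frac a2-\frac b{2s}\Bigr)\|w\|^2\ge\frac{7a}{16}\|w\|^2 .
\]
Typicality gives
\[
a\ip{w}{w^*}\le\frac{a\ell D\|w\|}{\sqrt k}\le\frac a8\|w\|^2+\frac{2a\ell^2D^2}{k}\le\frac a8\|w\|^2+\frac\Gamma2 .
\]
Together with $\cos t\ge1-t^2/2$, this yields
\[
\ip{v}{w^*}=a\ip{w}{w^*}-\frac{2\Gamma}k\sum_j\cos(w_j/s)\le\frac{3a}{16}\|w\|^2-\frac{3\Gamma}2 .
\]
Finally, $\|v\|^2/(2L)\le(a^2\|w\|^2+\gamma^2)/L\le\frac a4\|w\|^2+\frac\Gamma{16}$. Combining these bounds gives $H_\theta^\star(v)-T_\theta^\star(v)\ge7\Gamma/16>0$.

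By continuity the strict inequality holds for $v'=\nabla H_\theta(w')$ at all $w'$ near $w$. For such points $G_\theta(w')\ge\ip{v'}{w'}-H_\theta^\star(v')=H_\theta(w')$, and therefore $G_\theta(w')=H_\theta(w')$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{lower}.} Let $\Gamma=c\,\cE(S_0)/\ell^2$ for a small absolute constant $c$, and let $D^2=\Gamma/\mu$. Then $\gamma^2=4\mu\Gamma$ and $k=\lfloor S_0/(32\Gamma)\rfloor$. We apply Lemma \ref{well} with $L/2$ in place of $L$. Its second condition is $\kappa\ge128$. The other three hold once $\ell^2\Gamma$, $\ell^2\Gamma^2$ and $\ell^2\Gamma^3$ are at most small constant multiples of $S_0$, $\epsilon S_0$ and $\kappa\epsilon^2S_0$, respectively. This is true for small $c$.

The function $F_\theta=G_\theta+\frac\mu2\|w\|^2$ is $\mu$-strongly convex and $L$-smooth, and its minimum lies in $[-\Gamma,-\Gamma/2]$. The origin is typical, so $F_\theta(0)=0$ and the initial gap is at most $\Gamma$. At every typical point $F_\theta\ge-\Gamma/8$, so the gap there is at least $3\Gamma/8$. Lemma \ref{hide} with $\Phi=\frac{a+\mu}2\|w\|^2$ completes the proof. \hfill$\blacksquare$

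\subsection*{C. Proof of Theorem \ref{general}}
We write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The remaining upper bounds use the validators to estimate a gradient on a subspace.

\begin{lemma}\label{probe}
Let $F$ be $L$-smooth. Suppose that we are given a model $w$, a projection $P$ of rank $k$, a scale $s>0$, and a vector $\bar g$ with $\|\bar g-\nabla F(w)\|\le\rho+\sigma$. Draw independent $\xi_1,\dots,\xi_n\sim N(0,P)$. For $n$ polynomial in $k$, $(\rho+\sigma)s/\epsilon$ and $Ls^2/\epsilon$, the validated losses at $w$ and at the points $w+s\xi_l$ yield a vector $v$ with
\[
\Bigl\|v-\frac1n\sum_lP\nabla F(w+s\xi_l)\Bigr\|_{L^2}\le\frac{4\epsilon}s .
\]
\end{lemma}
\emph{Proof.} Take
\[
v=P\bar g+\frac1{ns}\sum_l\bigl(\hat F(w+s\xi_l)-\hat F(w)-s\ip{\bar g}{\xi_l}\bigr)\xi_l .
\]
First replace $\hat F$ by $F$. The difference in the statement is then an average of $n$ independent terms, which are centered by Gaussian integration by parts. Each has $L^2$ norm $O((\rho+\sigma)k+Lsk^{3/2})$, so the average has $L^2$ norm at most $\epsilon/s$ for polynomial $n$.

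The validation errors add $\frac1{ns}\sum_le_l\xi_l$ with $|e_l|\le2\epsilon$. However the $e_l$ are chosen, Cauchy--Schwarz bounds the squared norm of this vector by $(2\epsilon/s)^2\|\frac1n\sum_l\xi_l\xi_l^\top\|$. Comparing the matrix with $P$ in Frobenius norm shows that its expected operator norm is at most $1+\sqrt{(k^2+k)/n}$. This is at most $2$ for $n\ge k^2+k$, so the errors add at most $3\epsilon/s$. \hfill$\blacksquare$

\medskip
\emph{Proof of (a).} The first row is Theorem \ref{upper}. The second is Proposition \ref{stage} with Markov's inequality. In the third row, Lemma \ref{descent} gives the term $\rho^2$.

For the other term let $B=(L\rho\epsilon)^{1/3}$. Average enough blocks at $w$ that \eqref{ellipsoid} holds with $\|g-\nabla F(w)\|_{L^2}\le B$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $B^2$, and let $Q=I-P$. Then $k\le\rho^2/B^2$ and $\|Q(g-\bar g)\|\le B$. Apply Lemma \ref{probe} with $s=\epsilon/B$ and put $\hat g=Q\bar g+v$. We obtain
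\[
\|\hat g-\nabla F(w)\|_{L^2}\le2B+4\epsilon/s+Ls\rho/B=7B,
\]
and Lemma \ref{descent} and Markov's inequality finish the argument.

\medskip
\emph{Proof of (b).} The first row is Theorem \ref{lower}. For the second row, let $\Gamma=c\,\cE/\ell^2$, with $\ell$ as in Appendix B. Then $k\ge\delta\sigma^2D^2/(64\Gamma^2)$. For small $c$, the four conditions in \eqref{conditions} follow from the terms $\rho D$, $LD^2$, $(\rho^2D^2\epsilon)^{1/3}$ and $(L\rho^2D^4\epsilon^2)^{1/5}$ of $\cE$, in this order. Take $F_\theta=G_\theta$. Typical points have gap at least $7\Gamma/8$, and Lemma \ref{hide} applies.

For the third row, let $\gamma^2=c\,\cE/\ell^2$, $a=L/2$ and $F_\theta=H_\theta$. For small $c$ we have $k\ge8\ell^2$ and $b/s=\ell\gamma^2/(\epsilon\sqrt k)\le a$. Thus $H_\theta$ is $L$-smooth, and its initial gap is at most $\gamma^2/L$. At a typical point,
\[
\|\nabla H_\theta(w)\|^2\ge a^2\|w\|^2+b^2\sum_j\cos^2(w_j/s)-2ab\ell\|w\|\ge\frac{a^2}2\|w\|^2+b^2\sum_j\cos^2(w_j/s)-2b^2\ell^2 .
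\]
Since $a^2w_j^2\ge b^2\sin^2(w_j/s)$, this is at least $b^2k/2-2b^2\ell^2\ge\gamma^2/4$. Lemma \ref{hide} applies again.

\medskip
\emph{Proof of (c).} For the lower bounds, repeat the three constructions with the smaller value of $\cE$. The earlier conditions still hold. The extra term ensures $\gamma^2\le\sqrt{\delta/8}\,\Lambda\epsilon/\ell$ for small $c$, so the instances satisfy Assumption \ref{local} by Lemma \ref{hide}.

For the upper bounds, let $\zeta=28\delta/(1-2\delta)=O(\delta)$, $B^2=\sqrt\zeta\Lambda\epsilon$ and $s=B/(2\sqrt\zeta\Lambda)$, so that $\epsilon/s=2B$. By Lemma \ref{descent}, it suffices to estimate $\nabla F(w)$ with $L^2$ error $O(B\log(2+\rho/B))$. We construct pairs $(\bar g_j,\Sigma_j)$ such that $\nabla F(w)=\bar g_j+x_j+e_j$, where
\[
\ip{x_j}{y}^2\le y^\top\Sigma_jy\ \text{ for all }y,\qquad\E\tr\Sigma_j\le4^{-j}\rho^2,\qquad\|e_j\|_{L^2}\le9jB .
\]
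For $j=0$ this is \eqref{ellipsoid}.

Given the $j$-th pair, let $P$ project onto the eigenvectors of $\Sigma_j$ with eigenvalue above $B^2$, and let $Q=I-P$. Then $k\le\tr\Sigma_j/B^2$ and $\|Qx_j\|\le B$. Apply Lemma \ref{probe} with $\bar g=\bar g_0$ to obtain $v$, and let $\tilde v=\frac1n\sum_lP\nabla F(w+s\xi_l)$. From the workers' answers at the same points, form
\[
d_i=\frac1n\sum_lP\bigl(g_i(w+s\xi_l)-g_i(w)\bigr).
\]
Their $p$-weighted mean is $\tilde d=\tilde v-P\nabla F(w)$. By Assumption \ref{local} and Jensen's inequality, their $p$-weighted variance is at most the known number $\tau^2=\Lambda^2s^2\frac1n\sum_l\|\xi_l\|^2$. Lemma \ref{ell_lemma}(a), applied to the $d_i$, gives a vector $\bar d$ and a matrix $\Sigma_{j+1}$ with
\[
\E\tr\Sigma_{j+1}\le\zeta\Lambda^2s^2\,\E k=\frac{B^2}4\E k\le\frac14\E\tr\Sigma_j .
\]
Set
\[
\bar g_{j+1}=Q\bar g_j+v-\bar d,\qquad x_{j+1}=\bar d-\tilde d,\qquad e_{j+1}=Qx_j+Qe_j+\tilde v-v .
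\]
These three vectors sum to $\nabla F(w)$, and $\|e_{j+1}\|_{L^2}\le B+9jB+8B$. This completes the induction.

The range of $\Sigma_{j+1}$ lies in that of $P$. All ranks are therefore at most $\rho^2/B^2$, and each step takes polynomially many blocks. After $J=\lceil\log_2(2+\rho/B)\rceil$ steps we have $\|x_J\|_{L^2}\le B$, so $\|\bar g_J-\nabla F(w)\|_{L^2}\le(9J+1)B$. \hfill$\blacksquare$

\end{document}
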